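\documentclass{article}
\usepackage[a4paper, left=80pt, right=80pt]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp constants in the Fuk--Nagaev inequality:\\
Heavy-tailed martingales in smooth Banach spaces}
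\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a martingale in a $(2,D)$-smooth Banach space whose increments have
conditional second moments summing to at most $\sigma^2$ and conditional
$q$-th moments summing to at most $C_q^q$, where $q>2$. We show that, with
probability at least $1-u$, its norm never exceeds
\[
 \sigma\sqrt{D^2-1}+\sigma\sqrt{2\log(e/u)}
 +C_q\max\big\{u^{-1/q},\tfrac13\log(1/u)\big\}.
\]
None of the four coefficients can be lowered, and no term that depends on $u$
involves $D$. A second inequality needs only unconditional $q$-th moments and
improves the bound of Mollenhauer and Fiedler for all values of the parameters.
We also improve Rio's constants for real martingales. The proof uses a change of
measure and an explicit Bellman function in place of truncation. A
McDiarmid-type bound follows as an application.
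\end{abstract}

\section{Introduction}

\emph{Fuk--Nagaev inequalities} \citep{FN71,Fuk73} control independent sums and
martingales that have only finitely many moments. Their quantile form has a
subgaussian term, which accounts for many small increments, and a polynomial
term, which accounts for one large increment.

For a real martingale whose conditional moments of orders $2$ and $q>2$ sum to
at most $\sigma^2$ and $C_q^q$, \citet[Theorem 3.1]{Rio17} bounds the
$(1-u)$-quantile of the maximum by
\begin{equation}\label{eq:rio}
 \sigma\sqrt{2\log(1/u)}
 +C_q\Big(\big(1+\tfrac1q+\min\{\tfrac1q,\tfrac15\}\big)u^{-1/q}
 +\one_{q>3}\,\tfrac e3\log(1/u)\Big).
\end{equation}
Other explicit martingale bounds are given by \citet{FGL17}. For independent
summands, \citet{EL08} and \citet{Mar21} bound the deviations of norms and of
suprema of empirical processes above their expectations.

\citet{MF25} combined Rio's method with an exponential estimate of
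\citet{Pin94}. For the maximal norm of a martingale in a $(2,D)$-smooth space,
they state the quantile bound
\begin{equation}\label{eq:MF}
 D\sigma\sqrt{2\log(2/u)}+c_{q,D}\,C_q\,(2/u)^{1/q},
 \qquad
 c_{q,D}=1+\tfrac1{2q}+\min\{\tfrac1q,\tfrac15\}+\one_{q>3}\tfrac{D^2q}{3}.
\end{equation}
This is the best explicit bound that we know of in this setting, and it has
since been applied to stochastic gradient descent \citep{Suv26}. More is known
for light tails. \citet{JN08} obtain bounds in which the smoothness constant
enters additively, and \citet{JS26} prove a Gaussian comparison for Euclidean
martingales with bounded increments.

This paper determines sharp constants for heavy tails. We show that the
coefficient of $C_qu^{-1/q}$ can be taken equal to $1$ for every $q$ and $D$,
that $e/3$ in \eqref{eq:rio} can be lowered to Bernstein's constant $1/3$, and
that only the larger of these two terms is needed. For $q\le3e\approx8.15$ the
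logarithmic term therefore disappears. The geometry of the space contributes only
the additive term $\sigma\sqrt{D^2-1}$. For comparison, when $q=4$ the
coefficient of $C_qu^{-1/q}$ in \eqref{eq:MF} is about $3.2$ in a Hilbert space
and about $15.8$ in $L^{10}$. We also show that \eqref{eq:MF} holds, with a
smaller constant free of $D$, when the $q$-th moments are bounded only on average.

\section{Main Results}

Banach spaces are real and separable, and all random variables are defined on one
probability space $(\Omega,\F,\P)$.

\begin{definition}[$(2,D)$-smoothness, \citealp{Pin94}]
For $D\ge1$, a Banach space $(\X,\norm{\cdot})$ is \emph{$(2,D)$-smooth}
if\footnote{\citet{MF25} print $D$ in place of $D^2$, while their examples follow
the present convention. Since $D\le D^2$, our results apply under either reading.}
\[
 \norm{x+y}^2+\norm{x-y}^2\le2\norm{x}^2+2D^2\norm{y}^2
 \quad\text{for all }x,y\in\X.
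\]
\end{definition}

One can take $D=1$ for Hilbert spaces and $D=\sqrt{p-1}$ for $L^p$ with
$2\le p<\infty$ \citep[Section 2]{Pin94}.

Throughout, $(M_i)_{0\le i\le n}$ is a martingale for a filtration
$(\F_i)_{0\le i\le n}$, with $M_0=0$ and values in a $(2,D)$-smooth space $\X$.
We write $\xi_i:=M_i-M_{i-1}$, $\E_i:=\E[\,\cdot\mid\F_i]$ and
$M_n^*:=\max_{i\le n}\norm{M_i}$.

\begin{theorem}[Sharp Fuk--Nagaev inequality]\label{thm:main}
Let $q>2$, and let $\sigma,C_q>0$ be constants such that, almost surely,
\begin{equation}\label{eq:mom}
 \sum_{i=1}^n\E_{i-1}\norm{\xi_i}^2\le\sigma^2
 \quad\text{and}\quad
 \sum_{i=1}^n\E_{i-1}\norm{\xi_i}^q\le C_q^q.
\end{equation}
Then for every $u\in(0,1)$,
\begin{equation}\label{eq:main}
 \P\Big[M_n^*\le\sigma\sqrt{D^2-1}+\sigma\sqrt{2\log(e/u)}
 +C_q\Lambda_q(u)\Big]\ge1-u,
\end{equation}
where
\[
 \Lambda_q(u):=\max\big\{u^{-1/q},\ \tfrac13\log(1/u)\big\}.
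\]
The sum of the two terms containing $\sigma$ may be replaced by
$D\sigma\sqrt{2\log(e/u)}$.
\end{theorem}

Since $\log(1/u)\le(q/e)u^{-1/q}$, we have
\begin{equation}\label{eq:twoterm}
 \Lambda_q(u)\le\max\Big\{1,\frac{q}{3e}\Big\}\,u^{-1/q}.
\end{equation}
In particular, $\Lambda_q(u)=u^{-1/q}$ whenever $q\le3e$.

Theorem~\ref{thm:main} has $\log(e/u)$ where \eqref{eq:MF} has $\log(2/u)$, so
its subgaussian part is slightly larger when $D$ is close to $1$. The next result
avoids this loss and has a weaker hypothesis.

\begin{theorem}[Unconditional higher moments]\label{thm:uncond}
Let $q>2$ and $\kappa_q:=\max\{1,q/3\}$. Assume the first condition in
\eqref{eq:mom}, and let $\bar C_q>0$ satisfy
$\sum_{i=1}^n\E\norm{\xi_i}^q\le\bar C_q^q$. Then for every $u\in(0,1)$, with
probability at least $1-u$,
\[
 M_n^*\le\sigma\min\Big\{D\sqrt{2\log(2/u)},\ \sqrt{D^2-1}+\sqrt{2\log(e/u)}\Big\}
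 +\kappa_q^{1-1/q}\,\bar C_q\,u^{-1/q}.
\]
\end{theorem}

Under \eqref{eq:mom} one can take $\bar C_q=C_q$. The bound of
Theorem~\ref{thm:uncond} is thus strictly smaller than \eqref{eq:MF} for all
values of the parameters. The two theorems are proved in
Sections~\ref{sec:proof} and~\ref{sec:uncond}.

\begin{remark}[Real martingales]\label{rem:real}
For $\X=\R$, Section~\ref{sec:proof} also proves the one-sided bound
\[
 \P\Big[\max_{i\le n}M_i\le\sigma\sqrt{2\log(1/u)}+C_q\Lambda_q(u)\Big]\ge1-u.
\]
Here the second condition in \eqref{eq:mom} is needed only for the positive parts
$(\xi_i)_+$. This improves \eqref{eq:rio} for every $q>2$ and every $u$.
\end{remark}

\subsection{The corresponding tail bound}

\begin{corollary}[Tail form]
Assume \eqref{eq:mom}. For all $s,t>0$,
\[
 \P\big[M_n^*>\sigma\sqrt{D^2-1}+s+t\big]
 \le\max\Big\{e^{1-s^2/(2\sigma^2)},\ (C_q/t)^q,\ e^{-3t/C_q}\Big\}.
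\]
The last entry of the maximum can be omitted if $q\le3e$.
\end{corollary}

\begin{proof}
If the right-hand side is less than $1$, take it as $u$ in \eqref{eq:main}. For
the last claim use \eqref{eq:twoterm}.
\end{proof}

\subsection{Independent sums}

Let $\xi_1,\dots,\xi_n$ be independent and centered, with
$\E\norm{\xi_i}^2\le\sigma^2$ and $\E\norm{\xi_i}^q\le C_q^q$ for each $i$.
Then \eqref{eq:mom} holds with $n\sigma^2$ and $nC_q^q$. Hence, with probability
at least $1-u$,
\[
 \max_{k\le n}\Big\lVert\frac1n\sum_{i=1}^k\xi_i\Big\rVert
 \le\sigma\,\frac{\sqrt{D^2-1}+\sqrt{2\log(e/u)}}{\sqrt n}
 +\frac{C_q\Lambda_q(u)}{n^{1-1/q}}.
\]

\subsection{Optimality of the constants}

\begin{proposition}\label{prop:opt}
Consider the statement of Theorem~\ref{thm:main} with the bound in
\eqref{eq:main} replaced by
\begin{equation}\label{eq:general}
 \alpha\,\sigma\sqrt{D^2-1}+\beta\,\sigma\sqrt{2\log(e/u)}
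 +C_q\max\{\gamma u^{-1/q},\ \delta\log(1/u)\},
\end{equation}
where $\alpha,\beta,\gamma,\delta\ge0$ do not depend on $u$ or on the martingale.
\begin{itemize}
\item[(i)] If it holds for one pair $(q,D)$, then $\beta\ge1$ and $\gamma\ge1$.
\item[(ii)] If it holds for one $q$ and all $D$, with the same coefficients, then
$\alpha\ge1$.
\item[(iii)] If it holds for $D=1$ and every $q$, with $\beta=1$,
$\gamma=\gamma_q$ and $\delta=\delta_q$, then
$\max\{e\gamma_q,\,q\delta_q\}\ge(1/3-o(1))\,q$ as $q\to\infty$.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{sec:opt}. By (iii), the number $1/3$ cannot be
replaced by a smaller absolute constant, and the coefficient $q/(3e)$ obtained
from \eqref{eq:twoterm} is asymptotically optimal. The example for $\gamma$ in
(i), together with Theorem~\ref{thm:uncond}, also shows that the best value of
$c_{q,D}$ in \eqref{eq:MF} is exactly $2^{-1/q}$ for $2<q\le3$ and every $D$.
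We do not claim that $3e$ is the largest exponent for which the logarithmic term
can be dropped, or that $\kappa_q$ is optimal for $q>3$.

\section{A McDiarmid bound with sharp constants}

Our theorems sharpen the McDiarmid-type inequality of
\citet[Corollary 3.1]{MF25}, through the same Doob decomposition. Let
$Z=(Z_1,\dots,Z_n)$ have independent coordinates, and let $f(Z)$ be an integrable
$\X$-valued function of $Z$. Write $\E^{(i)}$ for the conditional expectation
given all coordinates but the $i$-th, and put $\Delta_i:=f(Z)-\E^{(i)}f(Z)$.

\begin{corollary}[Heavy-tailed functions of independent variables]
Let $q>2$ and suppose that
\[
 \sum_{i=1}^n\esssup\E^{(i)}\norm{\Delta_i}^2\le\sigma^2
 \quad\text{and}\quad
 \sum_{i=1}^n\esssup\E^{(i)}\norm{\Delta_i}^q\le C_q^q.
\]
Then for every $u\in(0,1)$, with probability at least $1-u$,
\[
 \norm{f(Z)-\E f(Z)}\le\sigma\sqrt{D^2-1}+\sigma\sqrt{2\log(e/u)}+C_q\Lambda_q(u).
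\]
If the second condition is weakened to $\sum_i\E\norm{\Delta_i}^q\le\bar C_q^q$,
then $\norm{f(Z)-\E f(Z)}$ satisfies the bound of Theorem~\ref{thm:uncond}.
\end{corollary}

\begin{proof}
Let $\F_i$ be generated by $Z_1,\dots,Z_i$, and let $M_i:=\E_if(Z)-\E f(Z)$.
Independence gives $\xi_i=\E_i\Delta_i$. By Jensen's inequality,
$\E_{i-1}\norm{\xi_i}^m\le\E_{i-1}\E^{(i)}\norm{\Delta_i}^m$ for $m\in\{2,q\}$.
Now apply Theorems~\ref{thm:main} and~\ref{thm:uncond}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We bound $\E[\norm{M_n}\mid A]$ in terms of $\P[A]$ for an arbitrary event $A$.
This is in effect a bound on the conditional value-at-risk, which is also the
quantity studied by \citet{Rio17}. Our route is related to the transportation
method \citep[Chapter 8]{BLM13}. Each increment of the martingale
$\P[A\mid\F_i]$ is split into two parts. The first is controlled by entropy and
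is paired with the variance. The second is paired with the $q$-th moments and is
controlled by Burkholder's Bellman function method \citep[see][]{Ose12}.

Let $a:=q/(q-1)$ be the conjugate exponent. For $r\ge-1$ define
\[
 \varphi(r):=(1+r)\log(1+r)-r,
 \qquad
 \rho(r):=\begin{cases}r-\sqrt{2\varphi(r)},&r>0,\\0,&r\le0,\end{cases}
\]
with $0\log0=0$. By Lemma~\ref{lem:rho}(i), $\rho\ge0$ and
$(r-\rho(r))^2\le2\varphi(r)$. Consequently
\begin{equation}\label{eq:split}
 rz\le\frac\lambda2z^2+\frac{\varphi(r)}{\lambda}+z_+\rho(r)
 \qquad(z\in\R,\ r\ge-1,\ \lambda>0).
\end{equation}
Put $G(p,p'):=p\,\rho(p'/p-1)$ for $p\in(0,1]$ and $p'\in[0,1]$, and
$G(0,\cdot):=0$. Thus $G(p,p')=0$ if $p'\le p$. Lemma~\ref{lem:rho}(i) also shows
that, for fixed $p'$,
\begin{equation}\label{eq:Gmono}
 p\mapsto\frac{G(p,p')}{p'-p}
 \quad\text{is nonincreasing on $(0,p')$, with values in $[0,1]$.}
\end{equation}

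\subsection{Reduction to a real martingale}

The following lemma takes the place of Yurinsky's decomposition of the norm of an
independent sum \citep{Yur95}.

\begin{lemma}[Reduction]\label{lem:reduction}
Assume the first condition in \eqref{eq:mom}, and let $\lambda>0$. There are
square integrable real martingale differences $\eta_i\le\norm{\xi_i}$ such that
\[
 \norm{M_n}\le\sqrt{\lambda^{-2}+(D^2-1)\sigma^2}+\frac{\lambda\sigma^2}{2}
 +\sum_{i=1}^n\Big(\eta_i-\frac\lambda2\E_{i-1}\eta_i^2\Big).
\]
\end{lemma}

\begin{proof}
Put $v_i:=\E_{i-1}\norm{\xi_i}^2$ and
$b_i:=\lambda^{-2}+(D^2-1)(\sigma^2-v_1-\dots-v_i)$. The sequence $(b_i)$ is
predictable and $b_i\ge\lambda^{-2}$. Define
\[
 N_i:=\sqrt{\norm{M_i}^2+b_i},\quad
 N_i^-:=\sqrt{\norm{M_{i-1}}^2+b_i},\quad
 \eta_i:=N_i-\E_{i-1}N_i,\quad w_i:=\E_{i-1}\eta_i^2.
\]
The map $x\mapsto\sqrt{\norm{x}^2+b_i}$ is convex and $1$-Lipschitz, so
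$\E_{i-1}N_i\ge N_i^-$ and $|N_i-N_i^-|\le\norm{\xi_i}$. It follows that
$\eta_i\le\norm{\xi_i}$ and $w_i\le\E_{i-1}(N_i-N_i^-)^2\le v_i$.

Lemma~\ref{lem:smooth} gives $\E_{i-1}\norm{M_i}^2\le\norm{M_{i-1}}^2+D^2v_i$.
Therefore $(\E_{i-1}N_i)^2+w_i=\E_{i-1}N_i^2\le N_{i-1}^2+v_i$. Since
$v_i-w_i\ge0$ and $N_{i-1}\ge1/\lambda$, we get
\[
 N_i-\eta_i\le\sqrt{N_{i-1}^2+v_i-w_i}\le N_{i-1}+\frac\lambda2(v_i-w_i).
\]
Sum over $i$ and use $\norm{M_n}\le N_n$.
\end{proof}

\subsection{Conditioning on an event}

\begin{lemma}[Change of measure]\label{lem:measure}
Let $\eta_1,\dots,\eta_n$ be square integrable real martingale differences. Let
$A\in\F_n$ have probability $u>0$, and put $p_i:=\P[A\mid\F_i]$. For every
$\lambda>0$,
\[
 \E\Big[\one_A\sum_{i=1}^n\Big(\eta_i-\frac\lambda2\E_{i-1}\eta_i^2\Big)\Big]
 \le\frac u\lambda\log\frac1u+T,
 \qquad
 T:=\sum_{i=1}^n\E\big[(\eta_i)_+G(p_{i-1},p_i)\big].
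\]
\end{lemma}

\begin{proof}
Write $p_i=p_{i-1}(1+r_i)$, with $r_i=0$ on $\{p_{i-1}=0\}$. Since
$\E_{i-1}\eta_i=0$, the $i$-th summand on the left has expectation
$\E[p_{i-1}(r_i\eta_i-\lambda\eta_i^2/2)]$. By \eqref{eq:split}, this is at most
\[
 \lambda^{-1}\E[p_{i-1}\varphi(r_i)]+\E[(\eta_i)_+G(p_{i-1},p_i)].
\]
Moreover, $\E_{i-1}[p_{i-1}\varphi(r_i)]=\E_{i-1}[p_i\log p_i]-p_{i-1}\log p_{i-1}$.
As $p_n=\one_A$, Jensen's inequality gives
$\sum_i\E[p_{i-1}\varphi(r_i)]=-\E[p_0\log p_0]\le u\log(1/u)$.
\end{proof}

\subsection{The Bellman function}

The next proposition is the main step. It will be used to bound $T$.

\begin{proposition}\label{prop:bellman}
There is a continuous concave function $H:[0,1]\to[0,\infty)$ such that
$H(p)\le p\Lambda_q(p)$ for $p\in(0,1]$, and
\begin{equation}\label{eq:bellman}
 \E[G(p,P)^a]+(\E H(P))^a\le H(p)^a
\end{equation}
for every $[0,1]$-valued random variable $P$ with mean $p$.
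\end{proposition}

We prove it in five steps.

\paragraph{Step 1: Construction.}
Let $x_0>q+1$ be the unique solution of $x=q+1+(a-1)e^{-x}$. Let $x_1$ be the
smallest $x\ge x_0$ with $e^{x/q}\ge x/3$. Set
\[
 p_*:=e^{-x_1},\qquad
 s:=\frac{p_*^{-1/q}}{a}\cdot\frac{1+(a-1)p_*}{x_1-1+p_*}.
\]
Then
\begin{equation}\label{eq:s}
 \frac{e^{x_1/q}}{x_1-1}\le as\le\frac{e^{x_1/q}}{q}.
\end{equation}
Indeed, the first inequality is equivalent to $(a-1)(x_1-1)\ge1$, that is, to
$x_1\ge q$. The second is equivalent to $x_1\ge q+1+(a-1)p_*$, that is, to
$x_1\ge x_0$, and it is an equality if $x_1=x_0$.

Let $H(p):=p^{1/a}$ on $[0,p_*]$. Extend $H$ to $[0,1]$ so that it is
continuously differentiable on $(0,1]$ and $H''(p)=-s/p$ for $p>p_*$. Thus
$H''(p)=-k(p)/p$ for $p\ne p_*$, where
\[
 k(p):=\begin{cases}p^{-1/q}/(aq),&p\le p_*,\\ s,&p>p_*.\end{cases}
\]
The function $H$ is concave, and $k$ is nonincreasing by \eqref{eq:s}. For
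$0<p<p'\le1$ put
\begin{equation}\label{eq:B}
 B(p,p'):=H(p)+H'(p)(p'-p)-H(p')=\int_p^{p'}(p'-z)\frac{k(z)}{z}\dd z.
\end{equation}
A direct computation gives
\begin{equation}\label{eq:tangent}
 H(p)+H'(p)(1-p)=\frac{p^{-1/q}}{a}\big(1+(a-1)p\big)\qquad(0<p\le p_*).
\end{equation}
The integral in \eqref{eq:B} gives $B(p_*,1)=s(x_1-1+p_*)$. By the choice of $s$,
it follows that $H(1)=0$. Concavity now yields $H\ge0$.

\paragraph{Step 2: Upper bound for $H$.}
Only $p>p_*$ has to be considered. Suppose first that $x_1=x_0$. Then
$s=p_*^{-1/q}/(aq)$, so $H''(p)\le(p^{1/a})''$ for $p>p_*$. Hence
$H(p)\le p^{1/a}=p\cdot p^{-1/q}$.

Suppose next that $x_1>x_0$. Then $e^{x_1/q}=x_1/3$. On $[p_*,1]$ we have
$H(p)=sp\log(1/p)+c(1-p)$ for some constant $c$, so
\[
 h(x):=e^xH(e^{-x})=sx+c(e^x-1)\qquad(0\le x\le x_1).
\]
Matching derivatives at $x_1$ gives $s+ce^{x_1}=e^{x_1/q}/q$, so $c>0$ by
\eqref{eq:s}. Thus $h$ is convex on $[0,x_1]$, with $h(0)=0$ and $h(x_1)=x_1/3$.
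Therefore $h(x)\le x/3$ there, which means $H(p)\le\frac p3\log(1/p)$.

\paragraph{Step 3: Jumps to $1$.}
We claim that for all $p\in(0,1)$,
\begin{equation}\label{eq:claims}
 aB(p,1)\ge p^{-1/q}G(p,1)
 \quad\text{and}\quad
 H(p)\ge p^{1/a}G(p,1).
\end{equation}
For $p\le p_*$, the first inequality follows from \eqref{eq:tangent}, $H(1)=0$
and $G\le1$. For $p>p_*$, write $p=e^{-t}$ and $r=e^t-1$, so that $0<t<x_1$.
Then $B(p,1)=s(t-1+p)=sp\varphi(r)$. We use \eqref{eq:s}, then
Lemma~\ref{lem:ratio} with $x=x_1$, and then $3/x_1\ge e^{-x_1/q}$, to obtain
\[
 aB(p,1)\ge\frac{e^{x_1/q}}{x_1-1}\,p\varphi(r)
 \ge e^{x_1/q}\Big(\frac3{x_1}\Big)^{1-t/x_1}p\rho(r)
 \ge e^{t/q}G(p,1).
\]
For the second inequality, note that $H(z)/(1-z)$ has derivative
$B(z,1)/(1-z)^2$. By the first inequality and \eqref{eq:Gmono},
\[
 \frac{H(p)}{1-p}
 \ge\int_0^p\frac{G(z,1)}{1-z}\,\frac{z^{-1/q}}{a}\dd z
 \ge\frac{G(p,1)}{1-p}\,p^{1/a}.
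\]
This proves \eqref{eq:claims}. Since $(a-1)/a=1/q$, we conclude that
$G(p,1)^a\le aH(p)^{a-1}B(p,1)$.

\paragraph{Step 4: Arbitrary upward jumps.}
Let $0<p<p'\le1$ and $\theta:=p/p'$. By definition, $G(p,p')=p'G(\theta,1)$. By
concavity and $H(0)=0$, we have $H(p)\ge p'H(\theta)$. Since $k$ is
nonincreasing,
\[
 B(p,p')=p'\int_\theta^1(1-z)\frac{k(p'z)}{z}\dd z\ge p'B(\theta,1).
\]
Applying Step 3 at $\theta$ and multiplying by $(p')^a$ gives
\begin{equation}\label{eq:local}
 G(p,p')^a\le aH(p)^{a-1}B(p,p').
\end{equation}

\paragraph{Step 5: Arbitrary distributions.}
We reveal $P$ from its largest values downwards, as in the martingale of
\citet{DG78}. We may assume that $P$ is not constant, so that
$\tau_0:=\P[P>p]\in(0,1)$. Let $Q:(0,1)\to[0,1]$ be nonincreasing and have the
law of $P$ under Lebesgue measure. For $0\le\tau\le\tau_0$ put
\[
 b(\tau):=\frac1{1-\tau}\int_\tau^1Q(z)\dd z,\qquad
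 m(\tau):=\int_0^\tau H(Q(z))\dd z+(1-\tau)H(b(\tau)).
\]
Then $m(0)=H(p)$, and $m(\tau_0)\ge\E H(P)$ by Jensen's inequality. On
$(0,\tau_0)$ we have $0<b\le p<Q$. The function $m$ is continuous on
$[0,\tau_0]$ and locally absolutely continuous on $[0,\tau_0)$. Almost everywhere,
$(1-\tau)b'=b-Q$, and hence $m'=-B(b,Q)$.

Since $Q$ is nonincreasing, $p\ge\tau Q(\tau)+(1-\tau)b(\tau)$. Equivalently,
$Q-p\le(1-\tau)(Q-b)$. With \eqref{eq:Gmono}, this gives
$G(p,Q)\le(1-\tau)G(b,Q)$. Using $m\ge(1-\tau)H(b)$ and \eqref{eq:local}, we find
that almost everywhere on $(0,\tau_0)$,
\[
 -(m^a)'=am^{a-1}B(b,Q)\ge(1-\tau)^{a-1}G(b,Q)^a\ge G(p,Q)^a.
\]
Integrating over $(0,\tau_0)$ proves \eqref{eq:bellman}, because $G(p,Q)=0$ on
$(\tau_0,1)$. \qed

\subsection{Completing the proof}\label{sec:assemble}

In the setting of Lemma~\ref{lem:measure}, put $d_i:=\E_{i-1}(\eta_i)_+^q$ and
suppose that $\sum_id_i\le C_q^q$ almost surely. The sequence
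$c_i:=C_q^q-d_1-\dots-d_i$ is predictable and nonnegative. Write
$G_i:=G(p_{i-1},p_i)$. We apply the conditional H\"older inequality, then
H\"older's inequality in $\R^2$, and then \eqref{eq:bellman} for the conditional
law of $p_i$ given $\F_{i-1}$:
\begin{align*}
 \E_{i-1}\big[(\eta_i)_+G_i+c_i^{1/q}H(p_i)\big]
 &\le d_i^{1/q}(\E_{i-1}G_i^a)^{1/a}+c_i^{1/q}\,\E_{i-1}H(p_i)\\
 &\le(d_i+c_i)^{1/q}\big(\E_{i-1}G_i^a+(\E_{i-1}H(p_i))^a\big)^{1/a}\\
 &\le c_{i-1}^{1/q}H(p_{i-1}).
\end{align*}
Taking expectations, summing over $i$ and using the concavity of $H$, we obtain
\begin{equation}\label{eq:T}
 T\le C_q\,\E H(p_0)\le C_qH(u)\le uC_q\Lambda_q(u).
\end{equation}
Under \eqref{eq:mom}, this applies to the differences $\eta_i$ of
Lemma~\ref{lem:reduction}. For $A\in\F_n$ with $\P[A]=u>0$,
Lemmas~\ref{lem:reduction} and~\ref{lem:measure} give
\begin{equation}\label{eq:master}
 \E[\norm{M_n}\mid A]\le\sqrt{\lambda^{-2}+(D^2-1)\sigma^2}
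 +\frac{\lambda\sigma^2}{2}+\frac{\log(1/u)}{\lambda}+\frac Tu.
\end{equation}
The square root is at most $\lambda^{-1}+\sigma\sqrt{D^2-1}$. With
$\lambda=\sqrt{2\log(e/u)}/\sigma$ and \eqref{eq:T}, we get
\begin{equation}\label{eq:cvar}
 \E[\norm{M_n}\mid A]\le\Gamma(u)
 :=\sigma\sqrt{D^2-1}+\sigma\sqrt{2\log(e/u)}+C_q\Lambda_q(u).
\end{equation}
The square root is also at most $\lambda^{-1}+\lambda(D^2-1)\sigma^2/2$. Taking
$\lambda=\sqrt{2\log(e/u)}/(D\sigma)$ gives the variant of \eqref{eq:cvar} with
$D\sigma\sqrt{2\log(e/u)}$.

To pass to the maximum, fix $u\in(0,1)$ and suppose that
$A:=\{M_n^*>\Gamma(u)\}$ has probability greater than $u$. Stop $M$ when its norm
first exceeds $\Gamma(u)$. The stopped martingale still satisfies
\eqref{eq:mom}, and its final norm exceeds $\Gamma(u)$ on $A$. Then
\eqref{eq:cvar} gives $\Gamma(u)<\Gamma(\P[A])$. This is impossible, because
$\Gamma$ is nonincreasing on $(0,1]$. Theorem~\ref{thm:main} follows.

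For Remark~\ref{rem:real}, apply Lemma~\ref{lem:measure} and \eqref{eq:T} with
$\eta_i=\xi_i$. This gives
$\E[M_n\mid A]\le\lambda\sigma^2/2+\lambda^{-1}\log(1/u)+C_q\Lambda_q(u)$ when
$\P[A]=u$. Take the infimum over $\lambda$ and stop in the same way. \qed

\section{Proof of Theorem~\ref{thm:uncond}}\label{sec:uncond}

By the stopping argument of Section~\ref{sec:assemble}, it suffices to prove both
bounds for $\E[\norm{M_n}\mid A]$, where $A\in\F_n$ and $\P[A]=u>0$. Put
$\Psi(r):=(1+r)^a-1-ar$. Lemma~\ref{lem:rho}(ii) states that
$\rho^a\le\kappa_q\Psi$.

\subsection{The bound with an additive smoothness term}

In the notation of Section~\ref{sec:proof},
\[
 \E_{i-1}G_i^a\le\kappa_q\,p_{i-1}^a\E_{i-1}\Psi(r_i)
 =\kappa_q\big(\E_{i-1}p_i^a-p_{i-1}^a\big).
\]
Hence $\sum_i\E G_i^a\le\kappa_q\E p_n^a=\kappa_qu$. H\"older's inequality gives
$T\le\bar C_q(\kappa_qu)^{1/a}$. Insert this in \eqref{eq:master} and choose
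$\lambda$ as for \eqref{eq:cvar}.

\subsection{The bound with a multiplicative smoothness term}

We adapt the hyperbolic cosine argument of \citet{Pin94}, with the exponential
replaced by a function of polynomial growth. Fix $\lambda,\gamma>0$ and define
\[
 \psi(p):=\frac{p\log p}{\lambda}+\frac{\gamma\kappa_q}{a}p^a\quad(p\ge0),
 \qquad
 F(w):=\sup_{p\ge0}\,\{pw-\psi(p)\}\quad(w\in\R).
\]
The function $F$ is nonnegative, convex and smooth, with $F'=(\psi')^{-1}>0$.
Since $\psi''(p)\ge1/(\lambda p)$, we have $F''\le\lambda F'$. Let $p=F'(w)$ and
$K:=\gamma^{1-q}/q$. By \eqref{eq:split} and $\rho^a\le\kappa_q\Psi$,
\begin{align}
 F(w+z)-F(w)-pz
 &=\sup_{r\ge-1}\Big\{prz-\frac{p\varphi(r)}{\lambda}
   -\frac{\gamma\kappa_q}{a}p^a\Psi(r)\Big\}\nonumber\\
 &\le\frac\lambda2pz^2+\sup_{g\ge0}\Big\{z_+g-\frac\gamma ag^a\Big\}
 =\frac\lambda2pz^2+Kz_+^q.\label{eq:taylor}
\end{align}

For $\ell\ge0$ and $b\in\R$, put $\Phi(\ell,b):=F(\ell-b)+F(-\ell-b)$. Let
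$U:=\partial_\ell\Phi$ and $S:=-\partial_b\Phi>0$. From $0\le F''\le\lambda F'$ we
get $1\le F'(\ell-b)/F'(-\ell-b)\le e^{2\lambda\ell}$. Hence
\[
 0\le U\le S\tanh(\lambda\ell)\le\lambda\ell S.
\]
Let $x,y\in\X$, $\ell=\norm{x}$ and $z=\norm{x+y}-\ell$. By
Lemma~\ref{lem:smooth}, $z\ge j_x(y)$ and $2\ell(z-j_x(y))+z^2\le D^2\norm{y}^2$.
Apply \eqref{eq:taylor} to the two summands of $\Phi$, with increments $z$ and
$-z$. With $U$ and $S$ evaluated at $(\ell,b)$, we obtain
\begin{align*}
 \Phi(\norm{x+y},b)
 &\le\Phi(\ell,b)+Uz+\frac\lambda2Sz^2+K|z|^q\\
 &\le\Phi(\ell,b)+Uj_x(y)+\frac\lambda2SD^2\norm{y}^2+K\norm{y}^q.
\end{align*}
Set $b_0:=-\psi'(u/2)$ and
$b_i:=b_{i-1}+\frac\lambda2D^2\E_{i-1}\norm{\xi_i}^2$. Take $x=M_{i-1}$,
$y=\xi_i$ and $b=b_i$. Since $\Phi$ is convex in $b$,
\begin{align*}
 \E_{i-1}\Phi(\norm{M_i},b_i)
 &\le\Phi(\norm{M_{i-1}},b_i)+S\cdot(b_i-b_{i-1})+K\E_{i-1}\norm{\xi_i}^q\\
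 &\le\Phi(\norm{M_{i-1}},b_{i-1})+K\E_{i-1}\norm{\xi_i}^q.
\end{align*}
Thus $\E\Phi(\norm{M_n},b_n)\le2F(-b_0)+K\bar C_q^q$. Choosing $p=\one_A$ in the
definition of $F$ shows that
$\Phi(\norm{M_n},b_n)\ge\one_A(\norm{M_n}-b_n-\psi(1))$. Moreover,
$ub_0+2F(-b_0)=-2\psi(u/2)\le u\lambda^{-1}\log(2/u)$. Together these give
\[
 \E[\one_A\norm{M_n}]
 \le u\Big(\frac{\lambda D^2\sigma^2}{2}+\frac{\log(2/u)}{\lambda}\Big)
 +\frac{\gamma\kappa_qu}{a}+\frac{\gamma^{1-q}\bar C_q^q}{q}.
\]
For $\lambda=\sqrt{2\log(2/u)}/(D\sigma)$ and
$\gamma=\bar C_q(\kappa_qu)^{-1/q}$, the right-hand side equals
$uD\sigma\sqrt{2\log(2/u)}+\bar C_q(\kappa_qu)^{1/a}$. Divide by $u$. \qed

\section{Proof of Proposition~\ref{prop:opt}}\label{sec:opt}

\paragraph{Part (i).}
The real line is $(2,D)$-smooth for every $D\ge1$. For normalized sums of $n$
independent signs, $\sigma=1$ and $C_q\to0$ as $n\to\infty$. By the central limit
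theorem, a standard normal variable $W$ satisfies
$\P[|W|>\alpha\sqrt{D^2-1}+\beta\sqrt{2\log(e/u)}]\le u$ for all $u$. Letting
$u\to0$ gives $\beta\ge1$.

Next take $n=1$ and a symmetric $\xi_1\in\{-1,0,1\}$ with
$\P[\xi_1\ne0]=u+u^2$, so that $\sigma^2=C_q^q=u+u^2$. The bound
\eqref{eq:general} must be at least $1$, and it tends to $\gamma$ as $u\to0$.

\paragraph{Part (ii).}
Let $\X=L^p[0,1]$ with $p=D^2+1$. Let $R_i\in\X$ be the Rademacher functions, let
$\varepsilon_i$ be independent random signs, and let $0<h<1$. Define
\[
 M_k:=\prod_{i=1}^k(1+h\varepsilon_iR_i)-1,\qquad
 \theta:=\Big(\frac{(1+h)^p+(1-h)^p}{2}\Big)^{1/p}>1.
\]
For every outcome, $\norm{\xi_k}=h\theta^{k-1}$ and $\norm{M_n}\ge\theta^n-1$. We
may take $\sigma^2=h^2(\theta^{2n}-1)/(\theta^2-1)$ and
$C_q^q=\sigma^2(h\theta^{n-1})^{q-2}$. As $h\to0$, we have
$\theta^2-1\sim D^2h^2$. Letting first $n\to\infty$ and then $h\to0$, we get
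$(\theta^n-1)/\sigma\to D$ and $C_q/\sigma\to0$. For $u=1/2$ this forces
$D\le\alpha\sqrt{D^2-1}+\beta\sqrt{2\log(2e)}$. Now let $D\to\infty$.

\paragraph{Part (iii).}
Fix $0<c<1/3$. Let $u=e^{-q}$, $\nu=\lceil q^2\rceil$ and
\[
 j:=\big\lceil\sqrt{2\nu(q+1)}+cq\big\rceil=\sqrt2\,q^{3/2}+cq+O(\sqrt q).
\]
Let $\Pi$ be a Poisson variable with mean $\nu$. By Stirling's formula and
$\varphi(r)=r^2/2-r^3/6+O(r^4)$,
\[
 \log\P[\Pi=\nu+j]=-\nu\varphi(j/\nu)+O(\log q)
 =-q+\big(\tfrac13-c\big)\sqrt{2q}+O(\log q).
\]
This exceeds $-q$ for large $q$. For such $q$ and large $n$, the sum $M_n$ of $n$
independent centered Bernoulli$(\nu/n)$ variables therefore satisfies
$\P[M_n=j]>u$. It also satisfies \eqref{eq:mom} with $\sigma^2=C_q^q=\nu$. So
\eqref{eq:general} is at least $j$, which gives
$\nu^{1/q}\max\{e\gamma_q,q\delta_q\}\ge cq$. Finally, $\nu^{1/q}\to1$. \qed

\appendix
\section*{Appendices}

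\section{Smooth norms}

The following fact is standard. We include its short proof.

\begin{lemma}\label{lem:smooth}
Let $\X$ be $(2,D)$-smooth. For $x\ne0$ let $j_x$ be a functional of norm one
with $j_x(x)=\norm{x}$, and let $j_0:=0$. Then $(x,y)\mapsto j_x(y)$ is Borel, and
\[
 \norm{x+y}\ge\norm{x}+j_x(y),\qquad
 \norm{x+y}^2\le\norm{x}^2+2\norm{x}j_x(y)+D^2\norm{y}^2.
\]
Moreover, $\E_{i-1}j_{M_{i-1}}(\xi_i)=0$.
\end{lemma}

\begin{proof}
The first inequality is $\norm{x+y}\ge j_x(x+y)$. The function
$g(t)=\norm{x+ty}^2$ is convex. By smoothness, the continuous function
$g(t)-D^2t^2\norm{y}^2$ is midpoint concave, hence concave. So $g$ is
differentiable, and the first inequality forces $g'(0)=2\norm{x}j_x(y)$. This
gives measurability, and concavity gives the second inequality. The last claim
holds because $j_{M_{i-1}}$ is a bounded linear functional determined by
$\F_{i-1}$.
\end{proof}

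\section{Technical results}

For $r>0$ we write $t:=\log(1+r)$ and $y:=\sqrt{2\varphi(r)}$. Then
$\varphi(r)=(t-1)e^t+1$, $\rho(r)=r-y$, and
\begin{equation}\label{eq:series}
 \frac{y^2}{t^2}=\sum_{j\ge0}\frac{2}{(j+2)\,j!}\,t^j.
\end{equation}

\begin{lemma}\label{lem:rho}
(i) The ratio $\rho(r)/r$ is increasing on $(0,\infty)$, with values in $(0,1)$,
and $(r-\rho(r))^2\le2\varphi(r)$ for all $r\ge-1$.

(ii) For $q>2$ and $r\ge-1$, we have $\rho(r)^a\le\kappa_q\big((1+r)^a-1-ar\big)$.
\end{lemma}

\begin{proof}
(i) By Taylor's formula, $2\varphi(r)/r^2=2\int_0^1\frac{1-z}{1+rz}\dd z$. This is
positive, strictly decreasing in $r$, and equal to $1$ at $r=0$. Both claims
follow.

(ii) Only $r>0$ needs a proof. Here $\rho'(r)=1-t/y$. Comparing coefficients in
\eqref{eq:series} gives $1\le y^2/t^2\le e^t$. Since $2\cdot3^j\le(j+2)!$, it also
gives $y^2/t^2\le(1-t/3)^{-2}$ for $t<3$. Therefore
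$0\le\rho'(r)\le\min\{1-e^{-t/2},\,t/3\}$. We claim that
\begin{equation}\label{eq:deriv}
 \rho'(r)\le\kappa_q\big(1-e^{-t/(q-1)}\big).
\end{equation}
This is immediate for $q\le3$. For $q>3$, note that
\[
 \frac{\mathrm d}{\mathrm dm}\,\frac{1}{1-e^{-t/m}}
 =\frac{t}{4m^2\sinh^2(t/(2m))}\le\frac1t.
\]
Integrating from $m=2$ to $m=q-1$ gives
\[
 \frac{\rho'(r)}{1-e^{-t/(q-1)}}
 \le\frac{\rho'(r)}{1-e^{-t/2}}+(q-3)\frac{\rho'(r)}{t}\le\frac q3,
\]
which proves \eqref{eq:deriv}. As $\rho(r)\le e^t$ and $a-1=1/(q-1)$, it follows
that $(\rho^a)'(r)\le\kappa_qa\big((1+r)^{a-1}-1\big)$. Integrate from $0$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $x>3$, $0<t\le x$ and $r=e^t-1$. Then
\[
 \frac{\varphi(r)}{\rho(r)}\ge(x-1)\Big(\frac3x\Big)^{1-t/x}.
\]
\end{lemma}

\begin{proof}
Put $z=1/x\le1/t$. The right-hand side equals $3e^{\theta(z)}$, where
$\theta(z):=\log(1-z)+tz\log\frac1{3z}$. Using $\log(1-z)\le-z$ and maximizing
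over $z>0$, we get
\[
 \theta(z)\le g(t):=\frac t3\,e^{-1-1/t}.
\]

\textit{Case 1: $0<t\le5$.}
The function $e^{-1/t}/(24+t)$ increases on $(0,5]$, and $e^{-6/5}<0.3012<29/96$.
Hence $g(t)\le t/12+t^2/288\le-\log(1-t/12)$. It is therefore enough to show that
$\varphi(r)/\rho(r)\ge36/(12-t)$. This is equivalent to $y\ge Y(t)$, where
\begin{align*}
 Y(t):=r-\frac{12-t}{36}\varphi(r)
 &=t+\sum_{k\ge2}\frac{(k-6)(k-8)}{36\,k!}t^k\\
 &=t+\frac{t^2}{3}+\frac{5t^3}{72}+\frac{t^4}{108}+\frac{t^5}{1440}+\cdots.
\end{align*}
We show that $y\ge y_0(t)\ge Y(t)$ for the polynomial
\[
 y_0(t):=t+\frac{t^2}{3}+\frac{5t^3}{72}+\frac{t^4}{100}+\frac{t^5}{840}.
\]
The coefficients of $(y_0/t)^2$ agree with those of \eqref{eq:series} in degrees
$0,1,2$. In degrees $3,\dots,8$, their ratios to those of \eqref{eq:series} are
less than $0.995$, $0.999$, $0.92$, $0.77$, $0.55$ and $0.29$, respectively. Thus
$y\ge y_0$. The coefficients of $y_0-Y$ are nonnegative up to degree $8$ and
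negative afterwards, so $(y_0-Y)/t^8$ is decreasing. Finally,
$y_0(5)>31.9>(8e^5-43)/36=Y(5)$. Hence $y_0\ge Y$ on $(0,5]$.

\textit{Case 2: $5\le t\le19/2$.}
Since $g''(t)=e^{-1-1/t}/(3t^3)>0$, the function $3e^g$ is convex. Its values at
the endpoints are less than $4.96$ and $8.57$, so $3e^{g(t)}\le1+4t/5$. It remains
to show that $r-5\varphi(r)/(5+4t)\le y$. The left-hand side is at most
$e^t(10-t)/(5+4t)$, and $y\ge we^{t/2}$ with $w:=\sqrt{2(t-1)}$. So it suffices
to prove
\[
 (10-t)e^{t/2}\le(5+4t)w\qquad(t\ge5).
\]
At $t=5$, the left side is below $61$ and the right side is above $70$. The
derivative of the left side is $(4-t/2)e^{t/2}\le e^3<20.1$. The derivative of the
right side is $6w+9/w$, which exceeds $20.1$ because $w\ge\sqrt8$.

\textit{Case 3: $t\ge19/2$.}
The function $\theta$ is concave, and
$\theta'(1/t)=t\big(\log\frac t3-\frac{t}{t-1}\big)>0$, because
$\log\frac{19}6>1.15>\frac{19}{17}$. Hence
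$3e^{\theta(z)}\le3e^{\theta(1/t)}=t-1\le\varphi(r)/r\le\varphi(r)/\rho(r)$.
\end{proof}

\end{document}
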